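# HOW OFTEN DOES NASH AVERAGING NOTICE A DUPLICATE? AN ISOLATION THEOREM FOR NOISY ROUND ROBINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash averaging scores agents against an equilibrium of their table of pairwise results. Duplicating an agent's record is harmless when the equilibrium is unique and can reorder other agents when it is not. We bound how often the second case arises. Let $n$ agents play $g$ independent games per pair. The outcome probabilities are arbitrary, except that each side wins each game with at least a fixed positive probability. We prove that the table of wins minus losses has more than one equilibrium with probability at most $\mathrm{polylog}(n)/\sqrt g$. Polylogarithmically many games per pair therefore make Nash averaging ignore all duplicates with high probability, whereas the classical genericity argument needs exponentially many. For $g\ge C\log n$ the bound is sharp up to the power of the logarithm, since some populations reach order $\sqrt{\log n/g}$. The proof gives an isolation theorem for symmetric zero-sum games under coarse discrete noise. Our power of the logarithm is large, so the result is asymptotic.

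## 1 INTRODUCTION

Imagine a league in which every pair meets forty times. Agents 1 and 2 split their series. Agent 3 trails them by 4 and 16 games, and agent 4 trails each of them by 9. Every mixture of the two leaders is an equilibrium. Nash averaging (Balduzzi et al., 2018) picks the even mixture and rates agents 3 and 4 at $-10$ and $-9$. If agent 1's record is listed twice, the mixture becomes $(2/3,1/3)$, and agent 3 rises to $-8$ and overtakes agent 4.

Anonymous (2027) discovered this failure and characterized the tables on which it occurs. It requires more than one equilibrium. That paper also asks whether real populations have more than one, and answers by measurement. They do in 40 of 44 football seasons. They also do in 14% to 34% of subsampled chatbot leaderboards, and the effect had not disappeared at fifty games per pair, where its authors expected it to.

Existing theory says little about such tables. Almost every real matrix has a unique equilibrium, because almost surely none of its even principal submatrices is singular (Brandl, 2017). With $g$ games per pair, that argument and the Schwartz–Zippel lemma bound the failure probability by $O(n2^n/\sqrt g)$. Singular submatrices cannot be excluded for moderate $g$, since an evenly matched league with possible draws has about $n^2/\sqrt g$ split series. The issue is whether the equilibrium, which chooses its support using the whole table, lands on one. How many games does it take before it does not?

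We prove three things.

(1) Suppose every pair plays $g$ independent games, and each side wins each game with probability at least $\kappa>0$. Then the table of wins minus losses has a unique equilibrium, except with probability $C_\kappa\,\mathrm{polylog}(n)/\sqrt g$ (Theorem 1). The population may contain identical agents, cycles and arbitrarily close contests.

(2) The same holds for adversarial games. Take any antisymmetric integer matrix with entries at most $\sigma^3$ in absolute value, and add $\sigma^2$ independent fair signs to each pair. Uniqueness fails with probability at most $\mathrm{polylog}(n)/\sigma$. Once $\sigma\ge\mathrm{polylog}(n)$, failures in which more than polylogarithmically many agents are played are far rarer still (Theorem 2).

(3) For $g\ge C\log n$, some population has more than one equilibrium with probability at least $c\sqrt{\log n/g}$. If also $n\ge4$, there is a population in which one duplicate reverses two other agents with probability at least $c/\sqrt g$ (Theorem 3).

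Section 3 states the theorems, Section 4 gives the steps of the proof, and Section 5 covers earlier work.

## 2 Preliminaries

**Tables and equilibria.** A table is an antisymmetric $n\times n$ matrix $A$, with $n\ge2$. Its equilibria form the polytope $\mathcal P(A)=\{p\in\Delta_n: Ap\preceq0\}$. Nash averaging reports $Ap^\star$, where $p^\star$ maximizes entropy on $\mathcal P(A)$. The essential set $\mathcal E$ is the union of the supports of the equilibria. We write $A_T$ for the principal submatrix on $T$, $\|\cdot\|$ for the Euclidean norm, and $v=v_+-v_-$ for positive and negative parts.

**Known facts.** We use three.

- (F1) Every equilibrium has $(Ap)_{\mathcal E}=0$, and $\dim\mathcal P(A)=\dim\ker A_{\mathcal E}-1$ (Bohnenblust et al., 1950; Gale et al., 1950).
- (F2) The support of $p^\star$ is $\mathcal E$ (Anonymous, 2027, Theorem 4).
- (F3) A duplicate repeats an agent's row and column. The equilibria of the enlarged table are the old ones with that agent's probability divided arbitrarily, and the division affects no rating (Balduzzi et al., 2018; Anonymous, 2027, Lemma 1).

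**Round robins.** In a $\kappa$-noisy round robin every pair plays $g$ games, each ending in a win, a draw or a loss. All games are independent, and in each game both sides have winning probability at least $\kappa$. The probabilities may otherwise vary freely between pairs and between games. The entry $A_{ij}$ is $i$'s wins minus its losses against $j$. Dividing by $g$ does not change the equilibria.

**Sign matrices.** For a positive integer $\sigma^2$, a sign matrix of variance $\sigma^2$ is an antisymmetric matrix whose entries above the diagonal are independent sums of $\sigma^2$ fair signs. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 3 HOW OFTEN A TABLE HAS MORE THAN ONE EQUILIBRIUM

### 3.1 Polylogarithmically many games make the equilibrium unique

All proofs are in Appendix A. Put $L=(2\log n)^{C_*}$, where $C_*$ is a sufficiently large absolute constant.

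**Theorem 1** (Round robins). *The table of a $\kappa$-noisy round robin has a unique equilibrium with probability at least $1-C_\kappa L/\sqrt g$, where $C_\kappa$ depends only on $\kappa$. On that event no collection of duplicates changes any rating, under any rule for selecting an equilibrium.*

The duplicates may be chosen after the table is seen. Theorem 1 follows from a statement in which only part of each entry is random.

**Theorem 2** (Isolation). *Let $A=M+\Xi$, where $M$ is a fixed antisymmetric integer matrix with $|M_{ij}|\le\sigma^3$ and $\Xi$ is a sign matrix of variance $\sigma^2$.*

*(a) $A$ has more than one equilibrium with probability at most $L/\sigma$.*

*(b) If $\sigma\ge L$, the probability that $A$ has more than one equilibrium and $|\mathcal E|>L$ is at most $(n\sigma)^{-10}$.*

### 3.2 The rate is attained

**Theorem 3** (Lower bounds). *Let $g\ge C\log n$.*

*(a) Some $\frac14$-noisy round robin has more than one equilibrium with probability at least $c\sqrt{\log n/g}$.*

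*(b) If $n\ge4$, there is a $\frac14$-noisy round robin in which, with probability at least $c/\sqrt g$, one duplicate of agent 1 reverses the Nash averages of agents 3 and 4.*

The population in (a) has a champion who is just strong enough to go unbeaten. It shows that the bound in Theorem 1 must grow with $n$. Part (b) is a random version of the opening example.

## 4 WHY THE EQUILIBRIUM AVOIDS THE COINCIDENCES IN THE TABLE

We work in the setting of Theorem 2. Fix a large absolute constant $C_0$, on which $C$ and $c$ do not depend, and put
$$\Lambda=C_0\log n,\qquad k_0=\lceil\Lambda^{52}\rceil,\qquad \theta=\sigma/k_0^3 .$$
We assume $\sigma\ge\Lambda^{C_0}$, since otherwise Theorem 2 is trivial for large $C_*$.

### 4.1 Almost all other agents lose by a margin

Call a set $T$ of $k$ agents *degenerate*, with *defect* $d\ge1$, if $\ker A_T$ has dimension $d+1$ and contains a strictly positive vector. By (F1) and (F2), more than one equilibrium makes $\mathcal E$ degenerate. Call $T$ *typical* if $|\Xi_{ij}|\le k_0\sigma$ for all $i,j\in T$.

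**Lemma 1** (Forced entries). *Let $T$ be degenerate and $j\in T$. There is a set $I\subseteq T\setminus j$ of size $d$, determined by $A_{T\setminus j}$, such that the entries $A_{ji}$, $i\in I$, are determined by the results of the other pairs in $T$. A fixed $T$ is degenerate with probability at most $C/\sigma$. It is degenerate and not typical with probability at most $Ck^2e^{-k_0^2/4}/\sigma$.*

Call $T$ *separated* if it is degenerate and typical, and there is a unit vector $x\succeq0$ with support $T$ such that $Ax\preceq0$ and
$$\#\{j\notin T:(Ax)_j\ge-\theta\}<d+k/k_0 .$$
Such an $x$ has $(Ax)_T=0$, because $x^\top Ax=0$. Let $\nu_k$ be the expected number of separated sets of size $k$.

**Lemma 2** (Margins). *The probability that $\mathcal E$ is degenerate, typical and of size $k$ is at most $e^{-\Lambda^2k/2}/\sigma+\omega_k\nu_k$. Here $\omega_k=6$ for $k\le k_0$, and $\omega_k=e^{\Lambda k/k_0}$ for $k>k_0$.*

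Margins matter because one approximate equilibrium cannot put much weight on agents that another beats clearly. The next lemma is a quantitative form of the classical argument for the first part of (F1).

**Lemma 3** (Pairing). *If $X$ is antisymmetric and $y,z\succeq0$ are unit vectors, then $y^\top(Xz)_-\le\|(Xy)_+\|+\|(Xz)_+\|$.*

### 4.2 Small sets: weaken the lightest agent

**Proposition 1** (Small sets). *For $k\le k_0$, $\nu_k\le Ck_0^6/\sigma$.*

We worsen a few results of the agent with the least weight in $x$. This produces many tables that are about as likely as the original. Other agents gain only in proportion to that least weight, so Lemma 3 locates every member of $T$ in the altered table. The original can then be recovered up to few choices.

### 4.3 Large sets: few candidates, each unlikely to be singular

**Proposition 2** (Singularity under any shift). *Let $h\ge C$ and $s\ge C\log h$, and let $q$ be a prime in $[s^{h/200},s^{h/100}]$. Let $Y$ be any antisymmetric $2h\times2h$ matrix over $\mathbb F_q$, and let $\Gamma$ be a sign matrix of variance $s^2$. Then $Y+\Gamma$ is singular over $\mathbb F_q$ with probability at most $s^{-h/400}$.*

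This pays for a union bound over all sets of size $k$ only when $\sigma$ is a power of $n$. For smaller $\sigma$ we disturb the results of $N$ lightly weighted agents. A deterministic count shows that at most $\Lambda^{CN}$ sets remain candidates for $T$, and degeneracy costs each candidate a factor $\sigma^{-cN}$.

**Proposition 3** (Large sets). *If $\sigma\le e^\Lambda$ and $k>k_0$, then $\nu_k\le e^{-k/\Lambda^{11}}$.*

## 5 Related work

**Nash averaging.** Anonymous (2027) decides, for a given table, whether a duplicate moves the equilibrium. Its measurements prompted our question. Hirota (2026) shows that a copy which plays its own noisy games can move ratings even when the equilibrium is unique. Our results concern duplicated records and do not make ratings stable under resampling.

**Uniqueness in random games.** Uniqueness is known when all off-diagonal entries are odd (Laffond et al., 1997), and almost surely for absolutely continuous entries (Brandl, 2017). Neither case allows a split series. Zhou (2026) studies exact ties in random matrix games without antisymmetry. Xia (2021) estimates the probability of tied elections for a fixed number of alternatives. We know of no earlier bound for arbitrary populations that improves on the exponential one in Section 1.

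**Isolation and smoothed analysis.** The isolation lemma (Mulmuley et al., 1987) randomizes an objective over a fixed combinatorial family. Here the noise moves the constraints themselves. Loff & Skomra (2024) prove an isolation lemma for mean-payoff games with continuous noise. Tao & Vu (2007) raise discrete noise as a problem for smoothed analysis, and bound the condition number of a single perturbed matrix.

**Borrowed techniques.** Shifting the noise at small cost in probability is standard in smoothed analysis (Dadush & Huiberts, 2018). Lemma 2 is a discrete relative of Nazarov's (2003) Gaussian perimeter estimates. Proposition 2 reduces to a matrix with independent entries. It then uses the row exchange of Kahn et al. (1995), with a gain exponential in the corank as in Hunter et al. (2025). We obtain that gain from a lattice identity used by Regev & Stephens-Davidowitz (2017). Exponential singularity bounds for centered symmetric matrices are due to Campos et al. (2025). We also use the concentration method of Guionnet & Zeitouni (2000) and Maurey's sampling argument (Pisier, 1981).

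## 6 Conclusion

In a noisy round robin with $g\ge C\log n$, the worst-case probability of more than one equilibrium is $1/\sqrt g$ up to a power of $\log n$ (for fixed $\kappa\le1/4$). In this model the invariance originally claimed for Nash averaging holds with high probability after polylogarithmically many games per pair, whatever the population. We conjecture that $\sqrt{\log n/g}$ is the exact order. Our exponent gives no numerical guarantee for a football season. We have not treated log-odds entries, unequal numbers of games, or agent-versus-task tables.

## A PROOFS

Appendices A.1 and A.2 prove Lemmas 1 to 3. Appendices A.3 and A.4 prove Propositions 1 and 2, and A.5 to A.7 prove Proposition 3. The theorems follow in A.8 and A.9. Since $C_0$ is large, $\Lambda$ exceeds any absolute constant, and any fixed positive power of $\sigma$ exceeds any fixed power of $\Lambda$.

For $z$ in the support of $\Xi_{ij}$, the ratio $\Pr(\Xi_{ij}=z+2)/\Pr(\Xi_{ij}=z)$ equals $(\sigma^2-z)/(\sigma^2+z+2)$. The largest atom is at most $C/\sigma$. Multiplying ratios gives
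$$\Pr(\Xi_{ij}=z)\le(C/\sigma)\,e^{-z^2/(4\sigma^2)},\tag{1}$$
$$\Pr(\Xi_{ij}=z+2u)\ge e^{-Ck_0|u|/\sigma}\Pr(\Xi_{ij}=z)\quad\text{for }|z|\le k_0\sigma,\ u\in\mathbb Z,\ |u|\le\sigma.\tag{2}$$

### A.1 Forced entries and pairing

*Proof of Lemma 1.* Let $x$ be a positive kernel vector of $A_T$. Take $w\in\ker A_{T\setminus j}$ and extend it by $w_j=0$. Then $A_Tw$ is a multiple of $\mathbf e_j$, and $x^\top A_Tw=0$ forces $A_Tw=0$. So $\ker A_{T\setminus j}=\{w\in\ker A_T:w_j=0\}$. This space has dimension $d$ and is orthogonal to row $j$. By a fixed rule, choose $d$ coordinates $I$ onto which it projects bijectively. Orthogonality then determines $A_{ji}$ for $i\in I$.

Now fix $T$ and $j$. Reveal $A_{T\setminus j}$, pick $i\in I$, and reveal every other pair in $T$ except $\{i,j\}$. Degeneracy requires one particular value of $\Xi_{ji}$. By (1) this has probability at most $C/\sigma$, and at most $Ce^{-k_0^2/4}/\sigma$ if that value exceeds $k_0\sigma$ in size. By Hoeffding's inequality, some other entry of $\Xi_T$ is that large with probability at most $k^2e^{-k_0^2/2}$. Both bounds follow. □

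*Proof of Lemma 3.* We have $y^\top(Xz)_-=y^\top(Xz)_+-y^\top Xz=y^\top(Xz)_++z^\top Xy$. Bound $z^\top Xy$ by $z^\top(Xy)_+$ and apply Cauchy–Schwarz. □

### A.2 Margins

*Proof of Lemma 2.* Put $K=\Lambda^2k_0$.

**One agent.** Let $Z=\mu+\sum_ra_r\varepsilon_r$, with fair signs $\varepsilon_r$, $|a_r|\le1$ and $\sum a_r^2=\sigma^2$. Put $\alpha=\Pr(Z\le0)$. We claim that
$$\Pr(-\theta\le Z\le0)\le k_0^{-2}\min(\alpha,1-\alpha)+e^{-2K}.\tag{3}$$
If $|\mu|>3\sigma\sqrt K$, this is Hoeffding's inequality. Otherwise tilt the law by $e^{\lambda Z}$, choosing $\lambda$ so that the tilted mean $\mu+\sum a_r\tanh(\lambda a_r)$ vanishes. Then $|\lambda|\le4\sqrt K/\sigma$, and the tilted variance lies in $[\sigma^2/3,\sigma^2]$.

The Berry–Esseen theorem applies to the tilted law with error $C/\sigma$. So $[-\theta,0]$ has tilted probability at most $C\theta/\sigma$, while $[-\sigma/\sqrt K,0]$ and $(0,\sigma/\sqrt K]$ each have at least $c/\sqrt K$. On these intervals $e^{\lambda Z}$ varies by a bounded factor. This gives (3), because $C\theta\sqrt K/\sigma\le k_0^{-2}$.

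Since $\min(1,(1-\alpha)/\alpha)\le2\log(1/\alpha)$, and $1-t\ge e^{-2t}$ on $[0,1/2]$, (3) implies
$$\Pr(Z<-\theta)\ge\alpha\exp\!\big(-4k_0^{-2}\log(1/\alpha)-2e^{-K}\big)\qquad\text{if }\alpha\ge e^{-K}.\tag{4}$$

**Witnesses.** Call a pair $(T,D)$ of disjoint sets a *witness* if:

- $T$ is degenerate, typical and of size $k$, and $|D|\le d$;
- the polytope $\{p\in\Delta_n:\operatorname{supp}p\subseteq T,\ (Ap)_T=0,\ (Ap)_D\preceq0\}$ is nonempty;
- its entropy maximizer $p$ has support $T$ and $(Ap)_D=0$.

Write $x=p/\|p\|$. The vector $x$ and the property of being a witness depend only on $A_{T\cup D}$.

Suppose $T=\mathcal E$ is degenerate, typical and of size $k$. The point $p^\star$ is positive on $T$. It maximizes entropy on a $d$-dimensional affine space, subject to the constraints $(Ap)_j\le0$ for $j\notin T$. By the Karush–Kuhn–Tucker conditions and Carathéodory's theorem for cones, at most $d$ tight constraints already certify its optimality. So some $(T,D)$ is a witness with $Ax\preceq0$.

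**All agents.** Fix $(T,D)$ and condition on a value of $A_{T\cup D}$ that makes it a witness. The variables $Z_j=(Ax)_j$, for $j\notin T\cup D$, are independent and have the form above. Thus $Ax\preceq0$ has conditional probability $F=\prod_j\alpha_j$.

By Lemma 1, the cases with $F<e^{-\Lambda^2k}$ contribute at most
$$(n+1)^{2k}e^{-\Lambda^2k}\,C/\sigma\le e^{-\Lambda^2k/2}/\sigma$$
in total over all $(T,D)$.

In the other cases fewer than $k/k_0$ agents have $\alpha_j<e^{-K}$. Let $H_{T,D}$ be the event that $(T,D)$ is a witness, $Ax\preceq0$, and fewer than $k/k_0$ agents outside $T\cup D$ have $Z_j\ge-\theta$. Applying (4) to every agent with $\alpha_j\ge e^{-K}$ shows that its conditional probability is at least
$$F\exp\!\big(-4\Lambda^2k/k_0^2-2ne^{-K}\big)\ge\tfrac12e^{-k/k_0}F.$$
These cases therefore contribute at most $2e^{k/k_0}\sum_{T,D}\Pr(H_{T,D})$.

On $H_{T,D}$ the set $T$ is separated. Moreover $p$ satisfies every constraint, so it is the entropy maximizer among equilibria supported in $T$ and does not depend on $D$. The set $D$ consists of the agents $j\notin T$ with $(Ap)_j=0$, apart from fewer than $k/k_0$ of them. So for given $A$ and $T$, at most $(n+1)^{\lceil k/k_0\rceil-1}$ of the events $H_{T,D}$ occur. Multiplying this number by $2e^{k/k_0}$ gives at most $\omega_k$. □

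### A.3 Small sets

*Proof of Proposition 1.* Fix $d$ and put $U=\lfloor\sigma/k_0^4\rfloor$. For each pair $(A,T)$ in which $T$ is separated, of size $k$ and defect $d$, fix a vector $x$ as in the definition. Choose $j\in T$ with $x_j$ smallest, and take $I$ from Lemma 1.

For $u\in\{1,\dots,U\}^I$, form $A'$ by lowering $A_{ji}$ by $2u_i$ for $i\in I$, keeping the matrix antisymmetric. This gives $U^d$ tables, and each has $\Pr(A')\ge\Pr(A)/2$ by (2). Coordinate $j$ of $Ax$ falls, each coordinate $i\in I$ rises by $2u_ix_j$, and no other coordinate changes. Hence
$$\|(A'x)_+\|\le2U\sqrt k\,x_j .$$

Now fix $A'$. Among the pairs that produce it, let $(\tilde A,\tilde T)$, with vector $\tilde x$, have the smallest value of $x_j$. For any pair $(A,T)$ that produces $A'$ and any $i\in T$, Lemma 3 gives
$$x_i\,\big((A'\tilde x)_-\big)_i\le4U\sqrt k\,x_j\le\theta x_i .$$
So $T\subseteq\{i:(A'\tilde x)_i\ge-\theta\}$. Outside $\tilde T$ we have $A'\tilde x=\tilde A\tilde x$, so this set has at most $k+d$ elements.

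There are thus at most $k\binom{k+d}{d}\le k(2k)^d$ choices of $(T,j)$, and by Lemma 1 each determines $A$ from $A'$. Double counting gives
$$\nu_k\le\sum_{d\ge1}2k\,(2k/U)^d\le 8k^2/U\le Ck_0^6/\sigma.\qquad\square$$

### A.4 Singularity under any shift

*Proof of Proposition 2.* Write $\rho_t(\Omega)=\sum_{z\in\Omega}e^{-\pi\|z\|^2/t^2}$, and let $\mathcal D_t$ be the corresponding probability law on $\mathbb Z$. For a full-rank lattice $\mathcal L\subset\mathbb R^h$, Poisson summation gives
$$\rho_t(\mathcal L)=t^h\rho_{1/t}(\mathcal L^*)/\det\mathcal L,\qquad \rho_t(\mathcal L+v)\le\rho_t(\mathcal L).\tag{5}$$
Since $s\ge C\log h$, we have $1\le\rho_{1/t}(\mathbb Z^h)\le2$ for $t\ge\sqrt s$.

**Reduction to independent entries.** All kernels are over $\mathbb F_q$. Fourier inversion, followed by the substitution $u\mapsto u/2$, gives
$$\mathbb E|\ker(Y+\Gamma)|\le q^{-2h}\sum_{u,v\in\mathbb F_q^{2h}}\ \prod_{i<j}\big|\cos\big(\pi(u_iv_j-u_jv_i)/q\big)\big|^{s^2}.$$
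For $|t|\le1/2$,
$$|\cos\pi t|^{s^2}\le e^{-\pi s^2t^2}\le\frac{\sum_{a\in\mathbb Z}e^{-\pi s^2(a+t)^2}}{\sum_{a\in\mathbb Z}e^{-\pi s^2a^2}}=\mathbb E_{z\sim\mathcal D_s}e^{2\pi\mathrm itz},$$
where the second inequality pairs $a$ with $-a$.

Split the indices into halves $I$ and $J$, and keep only the factors with $i\in I$ and $j\in J$. Let $X$ be an $h\times h$ matrix with independent $\mathcal D_s$ entries. The product is then at most $\mathbb E\exp\big(2\pi\mathrm i(u_I^\top Xv_J-v_I^\top Xu_J)/q\big)$. Summing over $u_I$ and $v_I$ leaves $\mathbb E|\ker X|^2$. A singular antisymmetric matrix of even order has nullity at least 2, so
$$q^2\Pr(Y+\Gamma\text{ is singular})\le\mathbb E|\ker X|^2 .$$
It suffices to prove $\mathbb E|\ker X|^2\le q^{3/2}$.

For a subspace $V\subset\mathbb F_q^h$ of codimension $r\ge1$, let $\pi_t(V)$ be its probability under $\mathcal D_t^{\,h}$ reduced mod $q$. Put $\beta_r=q^{-\frac34\min(r,4)}$. Call $V$ *thin* if $\pi_s(V)\le\beta_r$, and *thick* otherwise.

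**Thin subspaces.** If the rows of $X$ span a thin subspace of codimension $r$, then $h-r$ of them span it and the other $r$ lie in it. This has probability at most $(h\beta_r)^r$.

**Thick subspaces gain from narrower noise.** Let $V$ be thick, let $\mathcal L\subset\mathbb Z^h$ be its preimage, and put $f(t)=t^{-h}\rho_t(\mathcal L)$. By (5), $f(t)/2\le\pi_t(V)\le f(t)$ for $t\ge\sqrt s$. The change of variables $(z,z')\mapsto(z+z',z-z')$ and (5) give
$$\rho_t(\mathcal L)^2=\sum_{\Omega\in\mathcal L/2\mathcal L}\rho_{\sqrt2t}(\Omega)^2\le\rho_{\sqrt2t}(2\mathcal L)\,\rho_{\sqrt2t}(\mathcal L)=\rho_{t/\sqrt2}(\mathcal L)\,\rho_{\sqrt2t}(\mathcal L).$$
Hence $j\mapsto\log f(2^js)$ is convex on $\mathbb Z$.

Let $j_1=\lceil\log_2q\rceil$. Since $\det\mathcal L=q^r$ and $\mathcal L^*\subseteq q^{-1}\mathbb Z^h$, (5) gives $f(2^{j_1}s)\le2q^{-r}$. Thickness gives $f(s)\ge q^{-3r/4}$. Choose an integer $a$ with $s_0=2^{-a}s\in[\sqrt s,2\sqrt s)$. By convexity,
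$$f(s_0)/f(s)\ge(q^{r/4}/2)^{a/j_1}\ge2^{ar/5}.$$
Therefore
$$\pi_s(V)\le s^{-r/12}\,\pi_{s_0}(V).\tag{6}$$

**Exchanging rows.** Let $b=\lfloor h/2\rfloor$, and draw $Z_1,\dots,Z_b$ independently from $\mathcal D_{s_0}^{\,h}$. By (5), each residue mod $q$ has $\mathcal D_{s_0}$-probability at most $2/s_0$. So any subspace of dimension below $b$ has probability at most $(2/s_0)^{h/2}\le q^{-3}/2\le\pi_{s_0}(V)/2$. The $Z_i$ are therefore linearly independent elements of $V$ with probability at least $(\pi_{s_0}(V)/2)^b$.

When they are, and the rows $X_1,\dots,X_h$ span $V$, the $Z_i$ can replace some $b$ rows without changing the span. Thus
$$\Pr(X\text{ spans }V)\,\Big(\frac{\pi_{s_0}(V)}2\Big)^b\le2^h\,\pi_s(V)^b\,\Pr(Z_1,\dots,Z_b,X_{b+1},\dots,X_h\text{ span }V).$$
The events on the right are disjoint for different $V$. By (6), $X$ spans a thick subspace of codimension $r$ with probability at most $4^hs^{-rh/36}$.

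Finally, using $h\le q^{1/8}$ and $q^2\le s^{h/50}$,
$$\mathbb E|\ker X|^2\le1+\sum_{r\ge1}q^{2r}\big((h\beta_r)^r+4^hs^{-rh/36}\big)\le Chq^{5/4}\le q^{3/2}.\qquad\square$$

### A.5 Few small singular values

In A.5 to A.7 we have $k>k_0$ and $\sigma\le e^\Lambda$. Put
$$\delta=\Lambda^{-12},\qquad m=\lceil10\delta k\rceil,\qquad\tau=\delta\sigma\sqrt k.$$
Call a matrix *regular* if at most $m$ of its singular values are at most $\tau$.

**Lemma 4.** *If $|S|\le k$, then $A_S$ is regular with probability at least $1-e^{-\Lambda^3k}$.*

*Proof.* We use the inequality of Talagrand (1996): a convex $\lambda$-Lipschitz function of independent signs differs from its median by $t$ or more with probability at most $4e^{-t^2/(16\lambda^2)}$.

Let $X=A_S$ and $\phi(t)=\tau^2/(\tau^2+t^2)$. Put $\Phi=\operatorname{tr}\phi(\mathrm iX)=\tau\operatorname{tr}(\tau I+X)^{-1}$. At most $2\Phi$ singular values are at most $\tau$.

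For $j\in S$, let $X_j=A_{S\setminus j}$, let $a_j$ be row $j$ restricted to $S\setminus j$, and let $W_j=\tau^2(\tau^2I+X_j^\top X_j)^{-1}$. The Schur complement formula and eigenvalue interlacing give
$$\Phi=\sum_{j\in S}\big(1+a_j^\top W_ja_j/\tau^2\big)^{-1},\qquad \operatorname{tr}W_j\ge\Phi-2 .$$
Given $X_j$, the quantity $\|W_j^{1/2}a_j\|$ is convex and $\sigma$-Lipschitz in the signs. Its mean square is at least $\sigma^2\operatorname{tr}W_j$, whatever $M$ is. So, outside an event of probability $Cke^{-c\delta k}<1/4$, every $j$ with $\operatorname{tr}W_j\ge2\delta k$ has $a_j^\top W_ja_j\ge\sigma^2\delta k/2$. Outside that event, $\Phi>3\delta k$ would imply $\Phi\le2\delta k$. Hence $\Pr(\Phi\le3\delta k)\ge3/4$.

Since $\int|\phi''|\le C/\tau$, the function $\phi$ is a difference of two convex $C/\tau$-Lipschitz functions. The corresponding traces are convex in $X$ and $C\sqrt k/\tau$-Lipschitz in the Frobenius norm (Guionnet & Zeitouni, 2000). They are therefore $C/\delta$-Lipschitz in the signs. Talagrand's inequality, applied to both, gives $\Pr(\Phi>5\delta k)\le Ce^{-c\delta^4k^2}\le e^{-\Lambda^3k}$. □

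### A.6 Counting the candidates

Put $t_\ell=2\sigma^{-\ell/2}/\sqrt k$ and $\eta_\ell=\sigma^{1/4}kt_\ell$. Let $y\succeq0$ be a unit vector whose support $T$ has size $k$. Let $N_\ell=\#\{i\in T:y_i\le t_\ell\}$, so that $N_0\ge3k/4$.

Take the least $\ell\in\{0,\dots,9\}$ with $N_{\ell+1}\le N_\ell/\Lambda$, or $\ell=10$ if there is none. The *type* of $y$ is $(\ell,N)$ with $N=N_\ell$, and its *heavy set* is $S=\{i:y_i>t_\ell\}$. In every case
$$N\ge k/(2\Lambda^{10}),\qquad m\le N/\Lambda.\tag{7}$$
Call $y$ a *certificate* in an antisymmetric matrix $X$ if:

(i) $\|(Xy)_+\|\le\eta_\ell$, $\ \|(Xy)_S\|\le\eta_\ell$ and $\|(Xy)_T\|\le\eta_0$;

(ii) the set $Q(y)=\{j:(Xy)_j\ge-\theta\}$ has at most $k+2m$ elements;

(iii) $X_S$ is regular.

**Lemma 5.** *If $|X_{ij}|\le2\sigma^3$ for all $i,j$, the certificates in $X$ of type $(\ell,N)$ have at most $\Lambda^{CN}$ distinct supports.*

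*Proof.* Fix one such certificate $\tilde y$ and put $Q=Q(\tilde y)$. For any other $y$, Lemma 3 gives $\theta\sum_{i\notin Q}y_i\le2\eta_\ell$. So the set $T^+=\{i:y_i>t_{\ell+1}\}$ has at most $2\eta_\ell/(\theta t_{\ell+1})=2k\sigma^{3/4}/\theta\le m$ elements outside $Q$.

Both $T^+$ and its subset $S$ have at least $k-N$ elements. Each therefore arises from $Q$ by deleting at most $N+3m\le2N$ elements and adding at most $m$. By (7), each has at most $(ek/N)^{2N}(n+1)^m\le\Lambda^{CN}$ possibilities.

If $\ell\le9$, then $|T\setminus T^+|\le N/\Lambda$. This costs a further factor of at most $(n+1)^{N/\Lambda}\le e^N$, and we are done.

Let $\ell=10$ and fix $S$. We use Maurey's argument. A vector $v$ with $\|v\|_1\le\xi\sqrt k$ is the mean of a random vector with values in $\{0,\pm\xi\sqrt k\,\mathbf e_i\}$. By Hoeffding's inequality, some average $\hat v$ of $m$ samples satisfies
$$\|X(v-\hat v)\|_\infty\le C\sigma^3\xi\sqrt{k\log(2n)/m}.$$
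So any $\ell_1$-ball of radius $\xi\sqrt k$ splits into at most $(2n+1)^m\le e^N$ classes, within each of which
$$\|X(v-v')\|_\infty\le\xi\sigma^3\Lambda^7.\tag{8}$$

We partition the certificates with heavy set $S$ in three steps. Regard $y_S$ as a vector in $\mathbb R^n$ when convenient.

First, the light part $y-y_S$ has $\ell_1$-norm at most $kt_{10}=2\sigma^{-5}\sqrt k$. Partition the light parts by (8). For $y,y'$ in one class, (i) gives
$$\|X_S(y_S-y'_S)\|\le2\eta_{10}+2\sqrt k\,\sigma^{-2}\Lambda^7\le3\sqrt k\,\sigma^{-2}\Lambda^7 .$$
Let $V$ be spanned by the right singular vectors of $X_S$ with singular value at most $\tau$. The component of $y_S-y'_S$ orthogonal to $V$ has norm at most $3\sigma^{-3}\Lambda^{19}$.

Second, $\dim V\le m$ by (iii). Partition the projections of $y_S$ onto $V$ into at most $(C\sigma^3)^m\le e^{4N}$ cells of diameter $\sigma^{-3}$. Within a class we now have $\|y_S-y'_S\|_1\le4\sigma^{-3}\Lambda^{19}\sqrt k$.

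Third, apply (8) to the heavy parts within each class.

This leaves at most $e^{6N}$ classes, and within each $\|X(y-y')\|_\infty\le5\Lambda^{26}\le\theta/2$. Fix a representative $y'$ of a class. For any $y$ in that class, (i) shows that all but $(2\eta_0/\theta)^2\le m$ members of $T$ have $(Xy)_i\ge-\theta/2$. Those members lie in $Q(y')$. So $T$ differs from $Q(y')$ in at most $4m$ elements, which leaves at most $e^{4N}$ supports per class. □

### A.7 Large sets

*Proof of Proposition 3.* By Lemma 4, the sets $T$ for which some principal submatrix of $A_T$ is not regular contribute at most $(2n)^ke^{-\Lambda^3k}$ to $\nu_k$.

For every other separated $T$ we have $d<m$, and also $k/k_0\le m$. So its vector $x$ is a certificate in $A$. It is *exact*, meaning that $Ax\preceq0$ and $(Ax)_T=0$. Fix one such $x$ for each $(A,T)$, and restrict attention to one type $(\ell,N)$.

Start from $R=S$. While some row $j\in T\setminus R$ is not orthogonal to $\ker A_R$, add $j$ to $R$. Each addition lowers the nullity by one. Indeed, take a kernel vector of $A_{R\cup j}$, and pair its equations in $R$ with a vector of $\ker A_R$ not orthogonal to row $j$. This shows that its $j$-th coordinate vanishes, so the new kernel is the part of the old one orthogonal to row $j$.

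The process stops within $m$ steps. Put $B=T\setminus R$. Then $N/2\le|B|\le N$, we have $x_j\le t_\ell$ on $B$, and every row in $B$ is orthogonal to $\ker A_R$. By Lemma 5 and (7):

(★) In any possible table there are at most $\Lambda^{CN}$ pairs $(T,B)$ such that $T$ is the support of a certificate of type $(\ell,N)$, $B\subseteq T$ and $|B|\le N$.

**Case 1: $A_R$ is singular.** By a fixed rule depending only on $A_R$, choose a kernel vector $w$ and an index $i\in R$ with $w_i\ne0$. Orthogonality to $w$ determines each $A_{ji}$, $j\in B$, from the rest of row $j$.

Put $U=\lceil\sigma^{1/5}\rceil$. For $u\in\{1,\dots,U\}^B$, form $A'$ by lowering $A_{ji}$ by $2u_j$ for $j\in B$, keeping antisymmetry. By (2), each of these $U^{|B|}$ tables has $\Pr(A')\ge2^{-|B|}\Pr(A)$.

Coordinate $i$ of $Ax$ rises by at most $2Ukt_\ell$. The coordinates in $B$ fall by at most $2U$ each, and the others do not change. Also $A'_S=A_S$. So $x$ is a certificate in $A'$. The triple $(A',T,B)$ determines $A$. By (★) and double counting, this case contributes at most $\Lambda^{CN}(2/U)^{N/2}$.

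**Case 2: $A_R$ is invertible** (this includes $R=\emptyset$). Fix $T$ and $B$, and put $s^2=\lceil\sigma^{1/5}\rceil$. Let $\Gamma$ consist of the last $s^2$ signs of each pair inside $B$, with zeros elsewhere. Then $A^\circ=A-\Gamma$ is independent of $\Gamma$.

Call an antisymmetric matrix supported on $B\times B$ *small* if its operator norm is at most $\Lambda^2s\sqrt k$. Hoeffding's inequality on a $\frac14$-net of the sphere shows that $\Gamma$ is small except with probability $e^{-\Lambda^3k}$.

Let $G_{T,B}$ be the event that $A^\circ_R$ is invertible and that, for some small $\Gamma^*$, the matrix $A^\circ+\Gamma^*$ has an exact certificate $x$ of type $(\ell,N)$ with support $T$ and $x_j\le t_\ell$ on $B$. This event depends only on $A^\circ$. It holds whenever Case 2 occurs for $(T,B)$ with $\Gamma$ small.

Conversely, suppose that $G_{T,B}$ holds and $\Gamma$ is small. Then $(\Gamma-\Gamma^*)x$ is supported on $B$ and has norm at most $2\Lambda^2skt_\ell\le\eta_\ell$. So $x$ is a certificate in $A$. Independence and (★) give
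$$\sum_{T,B}\Pr(G_{T,B})\le2\Lambda^{CN}.$$

Condition on a value of $A^\circ$ in $G_{T,B}$. The nullity of $A_T$ equals that of the Schur complement $Y+\Gamma_B$, where $Y=A^\circ_B-A_{BR}A_R^{-1}A_{RB}$. The matrix $Y$ is fixed and antisymmetric, and its denominators divide $\det A_R$. Since $|\det A_R|\le(2\sigma^3k)^k\le e^{4\Lambda k}$, this determinant has at most $6\Lambda k$ prime factors.

Put $h=\lfloor|B|/2\rfloor\ge N/5\ge\sqrt k$. By Chebyshev's bounds, the interval $[s^{h/200},s^{h/100}]$ contains more than $6\Lambda k$ primes. Choose one, $q$, that does not divide $\det A_R$. If $T$ is degenerate, then $Y+\Gamma_B$ has nullity at least 2. Its leading $2h\times2h$ block is then singular over $\mathbb Q$, and hence over $\mathbb F_q$. By Proposition 2 this has conditional probability at most $s^{-N/2000}$.

Case 2 therefore contributes at most $2\Lambda^{CN}s^{-N/2000}+(2n)^ke^{-\Lambda^3k}$.

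Since $\sigma\ge\Lambda^{C_0}$, the two cases together contribute at most $e^{-N}$. There are at most $11k$ types, so (7) gives $\nu_k\le e^{-k/\Lambda^{11}}$. □

### A.8 The upper bounds

*Proof of Theorem 2.* If the equilibrium is not unique, $\mathcal E$ is degenerate. By Lemmas 1 and 2 and Proposition 1, the probability of this with $|\mathcal E|\le k_0$ is at most
$$\sum_{k\le k_0}\Big(\frac{Cn^kk^2e^{-k_0^2/4}}{\sigma}+\frac{e^{-\Lambda^2k/2}}{\sigma}+6\nu_k\Big)\le\frac{Ck_0^7}{\sigma}.$$

Now consider $|\mathcal E|>k_0$. If $\sigma\le e^\Lambda$, some set is not typical with probability at most $n^2e^{-k_0^2/2}$. Adding the bounds of Lemma 2 and Proposition 3 over $k>k_0$ gives a total of at most $e^{-\Lambda^2}\le(n\sigma)^{-10}$.

If $\sigma>e^\Lambda=n^{C_0}$, apply Proposition 2 with $s=\sigma$ to the leading block of $A_T$ of order $2\lfloor k/2\rfloor$. A fixed $T$ of size $k$ is degenerate with probability at most $\sigma^{-k/1000}$, and $\sum_{k>k_0}n^k\sigma^{-k/1000}\le(n\sigma)^{-10}$.

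Both parts follow once $C_*$ is large enough that $L\ge\max(\Lambda^{C_0},Ck_0^7)$. □

*Proof of Theorem 1.* We may assume $g\ge\max(\kappa^{-3},16\kappa^{-1}\log n)$, since otherwise the bound is trivial for large $C_\kappa$.

The result of each game is a mixture. With probability $2\kappa$ it is a fair sign, and otherwise it follows some other law. Put $\sigma^2=\lceil\kappa g\rceil$. By Chernoff's bound every pair has at least $\sigma^2$ games of the first kind, except with probability $n^2e^{-\kappa g/4}\le e^{-\kappa g/8}$.

Condition on the kinds of all games, and on all results except the first $\sigma^2$ fair signs of each pair. Then $A=M+\Xi$ with $|M_{ij}|\le g\le\sigma^3$, and Theorem 2(a) applies. The statement about duplicates follows from (F3). □

### A.9 The lower bounds

*Proof of Theorem 3.* In both parts, every game not specified has probability $1/3$ for each outcome.

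(a) Agent 1 wins, draws and loses each game with probabilities $\frac13+\beta$, $\frac13$ and $\frac13-\beta$. Let $Z$ be its net score against one opponent. The probability $\Pr(Z\le0)$ is at least $1/2$ at $\beta=0$, and at most $e^{-g/72}$ at $\beta=1/12$. So some $\beta\le1/12$ makes it exactly $1/(4n)$.

Compare this law with the one at $\beta=0$. Cauchy–Schwarz gives
$$\frac14\le\frac1{4n}\Big(\frac13+\frac{2}{3(1-9\beta^2)}\Big)^g\le\frac{e^{7\beta^2g}}{4n},$$
so $\beta\ge\sqrt{\log n/(7g)}$.

Put $\lambda=\sqrt{(1-3\beta)/(1+3\beta)}\le1-\beta$ and $b=\sqrt{1/9-\beta^2}$. Then $\Pr(Z=-z)=\lambda^za_z$, where $a_z$ is the coefficient of $w^z$ in $(bw^{-1}+\frac13+bw)^g$. These coefficients are symmetric and log-concave, so $a_z\le a_0$. Summing over $z\ge0$ gives $\Pr(Z=0)\ge\beta/(4n)$.

Agent 1 therefore splits exactly one series and wins all the others with probability at least
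$$(n-1)\,\frac{\beta}{4n}\,\Big(1-\frac1{4n}\Big)^{n-2}\ge c\beta .$$
If the split series is against $j$, then $(1-\epsilon)\mathbf e_1+\epsilon\,\mathbf e_j$ is an equilibrium for every small $\epsilon\ge0$.

(b) Agent 3 has expected result $-0.1$ per game against agent 1 and $-0.4$ against agent 2. Every agent $j\ge4$ has $-0.225$ against both. These games have no draws.

With probability at least $1/2$, all these average results are within $0.01$ of their expectations. Independently, $A_{12}=0$ with probability at least $c/\sqrt g$. When both events occur, the equilibria are exactly the mixtures of agents 1 and 2.

Maximum entropy weights the two leaders $(1/2,1/2)$. After a duplicate of agent 1, their total weights are $(2/3,1/3)$. Per game, and up to errors of $0.01$, agent 3's rating moves from $-0.25$ to $-0.2$, while agent 4's stays at $-0.225$. Their order is reversed. □
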